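# Learning the Reflection Boundary in Markovian Real Option Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy iteration for real option problems regularized by cumulative residual entropy. Dianetti, Ferrari and Xu proved convergence of an iteration on reflection boundaries for a one-dimensional geometric Brownian motion. Their result has no rate and requires an initial boundary that dominates the optimal one. We introduce a new improvement step and prove convergence for every Hunt process, every nonnegative profit with finite expected discounted value, and every initial boundary. After $k$ iterations the error in value is at most $K_\lambda/k$, where the explicit constant $K_\lambda$ does not depend on the dynamics, the dimension or the profit. For multi-factor geometric Brownian models the convergence is geometric, with a ratio independent of the temperature. In the original one-factor model the optimal boundary is reached exactly in two iterations. Both rates are stable under errors in policy evaluation.

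**Keywords:** real options, entropy regularization, policy iteration, singular control, Gittins index.

## 1. Introduction

A firm that earns a random profit and may abandon its activity for a fixed payment faces an optimal stopping problem. When the law of the profit is unknown, the firm must improve its exit rule by evaluating rules that it can run. It is then natural to ask whether repeated evaluation and improvement lead to the optimum, and how many rounds are needed.

Dianetti, Ferrari and Xu [9, 10] approach this question by randomizing the exit time and rewarding its cumulative residual entropy with a weight $\lambda>0$. The survival probability becomes a singular control, which is optimally reflected at a boundary $g_\lambda$. Their convergence theorem [9, Theorem 4.7] states that a policy iteration on boundaries converges to $g_\lambda$. It assumes that the state is a scalar geometric Brownian motion and that the profit is smooth, increasing and concave. The initial boundary must be smooth and increasing, lie above $g_\lambda$, and agree with it at the origin. No rate is given. In [9, Section 4] the authors express the belief that their results extend to more general and higher-dimensional models.

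We obtain such an extension. We keep the regularized problem and the class of reflection policies, but change the improvement step. The step in [9] finds a zero of the mixed derivative $\partial_{xy}$ of the value function and relies on a scalar, ordered state. Ours uses the fact that a reflection policy contains a whole family of exit rules, one for each survival probability. At each state it selects the rule with the best ratio of discounted profit to discounted time.

Our first contribution is a general convergence theorem (Theorem 4.2). Let $\kappa$ be the exit payment and $\rho$ the discount rate. For any Hunt process and any initial boundary, the iterates $g_1,g_2,\dots$ increase to $g_\lambda$, and
$$0\le V^\lambda-V^\lambda_{g_k}\le \frac1k\Big(\kappa+\frac\lambda\rho\,e^{-1-\rho\kappa/\lambda}\Big).$$
Degenerate diffusions, jumps and discontinuous profits are allowed. The same iterates give a $\kappa/k$-optimal stopping time for the unregularized problem, whatever the value of $\lambda$.

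Our second contribution is faster convergence in the standard models. In multi-factor models, values and boundaries converge uniformly at a geometric rate (Theorem 4.4). In the model of [9] our iteration terminates after two steps, and we show that the iteration of [9] itself has quadratic order (Theorem 4.5). Without structure, the error can be of order $k^{-2}$ (Proposition 4.6). Finally, we quantify the effect of inexact evaluation (Theorem 4.7).

**Related literature.** The closest works are [9] and its companion [10]. The latter treats multidimensional diffusions and proves policy improvement for an update based on $\partial_{yy}$. The scheme of [9] descends from the moving boundary method of Kumar and Muthuraman [15]. Quadratic convergence of an exercise-boundary iteration is obtained in [3] under an additional hypothesis. Policy gradients for one-dimensional singular control are developed in [16].

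Another line of work randomizes stopping through an intensity [7, 8, 12, 20]. On a finite horizon, Chee, Frikha and Li [7] prove a factorial rate at fixed temperature. Wang and Zhou [20] prove a rate $1/k$ to the unregularized value for diffusions with bounded coefficients. Those results concern different policies and do not give convergence of reflection boundaries.

Several of our ingredients are known. The solution of monotone control problems through a family of stopping problems and the Gittins index [13, 14] belongs to the theory of Bank and El Karoui [1, 2]. Theorem 3.1 is an instance of it, and we claim no novelty for its form. Ratio updates go back to Dinkelbach [11, 17], and they underlie the algorithms that compute the Gittins index of a finite chain one state at a time [18, 19]. Reusing evaluated policies for a different reward is the idea of generalized policy improvement [4]. Lemma 5.3 adapts the classical quadratic growth estimates for the obstacle problem [6]. To our knowledge, the boundary iteration and its convergence bounds are new.

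Section 2 sets up the problem and Section 3 gives its solution. Section 4 presents the algorithm and the main results. The proofs are in Section 5, and Section 6 concludes.

## 2. The entropy-regularized real option problem for a Markov state

Let $X$ be a Hunt process with infinite lifetime on a locally compact separable metric space $E$, with its usual augmented filtration and shift operators $\theta_t$. Every conservative Feller process is an example. Fix $\rho,\kappa,\lambda>0$. The following assumption is in force throughout.

**Assumption 2.1.** The profit $\pi:E\to[0,\infty)$ is Borel, and
$$H(x):=\mathbb E_x\int_0^\infty e^{-\rho t}\pi(X_t)\,dt<\infty\qquad\text{for all }x\in E.$$

For a stopping time $\tau$ with values in $[0,\infty]$ and for $c\in\mathbb R$, set
$$N(x;\tau):=\mathbb E_x\int_0^\tau e^{-\rho t}\pi(X_t)\,dt,\qquad D(x;\tau):=\mathbb E_x\int_0^\tau e^{-\rho t}\,dt,$$
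$$J_c(x;\tau):=N(x;\tau)-cD(x;\tau),\qquad w(x,c):=\sup_\tau J_c(x;\tau).$$
The value of the real option, net of the exit payment $\kappa$, is $V(x)=w(x,\rho\kappa)$.

### 2.1. Singular controls and entropy

As in [9], let $\mathcal A(y)$, for $y\in[0,1]$, be the set of adapted, nondecreasing, càdlàg processes $\xi$ with values in $[0,y]$ and $\xi_{0-}=0$. With $Y=y-\xi$, define
$$J^\lambda(x,y;\xi):=\mathbb E_x\int_0^\infty e^{-\rho t}\big((\pi(X_t)-\rho\kappa)Y_t-\lambda Y_t\log Y_t\big)\,dt,\qquad V^\lambda(x,y):=\sup_{\xi\in\mathcal A(y)}J^\lambda(x,y;\xi).$$
The marginal cost of survival at level $z$, and its largest value, are
$$\ell(z):=\rho\kappa+\lambda(1+\log z),\qquad \bar c:=\ell(1)=\rho\kappa+\lambda .$$
The function $\ell$ vanishes at $y^\lambda:=e^{-1-\rho\kappa/\lambda}$.

### 2.2. Reflection boundaries

For a nearly Borel set $A$, the exit time $\tau_A:=\inf\{t\ge0:X_t\notin A\}$ is a stopping time. We call $A$ *finely open* if it is nearly Borel and $\mathbb P_x(\tau_A>0)=1$ for all $x\in A$. This class contains the open sets and is stable under countable unions and finite intersections. We use two standard facts about a finely open set $A$; see [5, §§I.10–11, II.2, II.4].

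**(F1)** Almost surely on $\{\tau_A<\infty\}$, we have $X_{\tau_A}\notin A$.

**(F2)** The function $v=J_c(\cdot\,;\tau_A)$ is nearly Borel, and $\{v>0\}$ is finely open.

For (F2), note that $v=0$ outside $A$. On $A$, it is a linear combination of the finite $\rho$-excessive functions $H$, $1$, $\mathbb E_\cdot[e^{-\rho S}H(X_S)]$ and $\mathbb E_\cdot[e^{-\rho S}]$, where $S=\inf\{t>0:X_t\notin A\}$. Such functions are nearly Borel and almost surely right-continuous along paths.

For any stopping time $s$, the strong Markov property gives
$$J_c(x;s+\tau_A\circ\theta_s)=J_c(x;s)+\mathbb E_x\big[e^{-\rho s}J_c(X_s;\tau_A)\big], \tag{2.1}$$
and likewise for $D$. Terms containing $e^{-\rho s}$ are zero on $\{s=\infty\}$. On $\{s\le\tau_A\}$ we have $s+\tau_A\circ\theta_s=\tau_A$.

A *boundary* is a function $g:E\to(0,1]$ such that every set $\{g>z\}$ is finely open. Every lower semicontinuous $g:E\to(0,1]$ qualifies. We call $\gamma:=\ell\circ g\le\bar c$ the *index* of $g$. For $c\in[-\infty,\infty)$, write
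$$\tau_\gamma(c):=\tau_{\{\gamma>c\}},\qquad N_\gamma(x,c):=N(x;\tau_\gamma(c)),\qquad D_\gamma(x,c):=D(x;\tau_\gamma(c)).$$
Thus $\tau_\gamma(-\infty)=\infty$, and $D_\gamma(x,c)>0$ exactly when $c<\gamma(x)$. For real $c$, put $w_\gamma(x,c):=J_c(x;\tau_\gamma(c))$.

The reflection policy of $g$ is $\xi^g=y-Y^g$, where
$$Y^g_t:=\int_0^y\mathbf 1_{\{t<\tau_\gamma(\ell(z))\}}\,dz .$$
This is the right-continuous version of the policy $\sup_{s\le t}(y-g(X_s))^+$ used in [9]. Its value is denoted by $V^\lambda_g(x,y)$. The next result is proved in Section 5.1.

**Proposition 2.2.** For every boundary $g$ with index $\gamma$,
$$V_g^\lambda(x,y)=\int_0^y w_\gamma(x,\ell(z))\,dz\ \le\ V^\lambda(x,y)\ \le\ \int_0^y w(x,\ell(z))\,dz .$$

## 3. The solution to the regularized problem

The Gittins index of the profit is
$$G(x):=\sup\big\{N(x;\tau)/D(x;\tau):\ D(x;\tau)>0\big\}\in[0,\infty].$$
By definition, $G\ge\rho H$ and $\{G>c\}=\{w(\cdot,c)>0\}$. The following theorem identifies the target of the algorithm. Its proof is in Section 5.3.

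**Theorem 3.1 (The optimal boundary).** For every $c\in\mathbb R$, the set $\{G>c\}$ is finely open, and its exit time $\tau^*(c)$ attains $w(x,c)$ for every $x$. The function
$$g_\lambda(x):=1\wedge\exp\Big(\frac{G(x)-\rho\kappa}{\lambda}-1\Big)$$
is a boundary, and
$$V^\lambda(x,y)=V^\lambda_{g_\lambda}(x,y)=\int_0^y w(x,\ell(z))\,dz.$$

## 4. The reinforcement learning algorithm

### 4.1. Model-based analysis

Let $\mathbb L:=\mathbb Q\cup\{-\infty\}$. Given a boundary $g$ with index $\gamma$, we update it by
$$T\gamma(x):=\bar c\wedge\sup_{a\in\mathbb L,\ a<\gamma(x)}\frac{N_\gamma(x,a)}{D_\gamma(x,a)},\qquad \widetilde g:=\ell^{-1}\circ T\gamma . \tag{4.1}$$

Only the current policy has to be evaluated. Indeed, let $F_g(x,y):=\mathbb E_x\int_0^\infty e^{-\rho t}Y_t^g\,dt$, which is the value of the same policy for the running reward $Y_t$. By Proposition 2.2, for almost every $y<g(x)$,
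$$\ell^{-1}\Big(\frac{N_\gamma(x,\ell(y))}{D_\gamma(x,\ell(y))}\Big)=y\exp\Big(\frac{\partial_yV_g^\lambda(x,y)}{\lambda\,\partial_yF_g(x,y)}\Big).$$
An iteration therefore amounts to solving the evaluation problem of [9] with two source terms instead of one.

**Theorem 4.1 (Policy improvement).** For every boundary $g$, the function $\widetilde g$ is a boundary and $V^\lambda_{\widetilde g}\ge V^\lambda_g$.

> **Algorithm 1 (Ratio policy iteration).** Choose any boundary $g_0$, for instance $g_0\equiv1$, and let $\gamma_0=\ell\circ g_0$. For $k=0,1,\dots$:
>
> 1. *Evaluation.* Compute $N_{\gamma_k}$ and $D_{\gamma_k}$.
> 2. *Improvement.* Set $\gamma_{k+1}=T\gamma_k$ and $g_{k+1}=\ell^{-1}\circ\gamma_{k+1}$.

Our main result is the following. It is proved, together with Theorem 4.1, in Section 5.4.

**Theorem 4.2 (Policy convergence).** Let Assumption 2.1 hold, let $g_0$ be any boundary, and put $K_\lambda:=\kappa+\lambda y^\lambda/\rho$. Then $g_1\le g_2\le\cdots$ and $g_k(x)\to g_\lambda(x)$ for every $x\in E$. For all $k\ge1$, $x\in E$ and $y\in[0,1]$,
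$$0\le V^\lambda(x,y)-V^\lambda_{g_k}(x,y)\le\frac{K_\lambda}{k}. \tag{4.2}$$
Moreover, the stopping time $\hat\tau_k:=\inf\{t\ge0:g_k(X_t)\le e^{-1}\}$ satisfies
$$0\le V(x)-J_{\rho\kappa}(x;\hat\tau_k)\le\frac\kappa k. \tag{4.3}$$

The rate improves in the multi-factor version of the model of [9].

**Assumption 4.3 (Multi-factor model).** We have $E=(0,\infty)^n$ and
$$dX^i_t=X^i_t\Big(\mu_i\,dt+\sum_{j=1}^n\sigma_{ij}\,dW^j_t\Big),$$
where $W$ is a standard Brownian motion and $\sigma$ is invertible. The profit is positive, and $\psi(s):=\log\pi(e^{s_1},\dots,e^{s_n})$ is $C^2$ with bounded first and second derivatives. Finally, $\inf_s\sum_i\partial_i\psi(s)>0$.

The last condition bounds the returns to scale away from zero. With positive weights $a_i$ and positive exponents $\vartheta,\vartheta_i$, the assumption covers sums $\sum_i a_ix_i^{\vartheta_i}$, Cobb–Douglas profits $\prod_i x_i^{\vartheta_i}$, and CES profits $(\sum_i a_ix_i^p)^{\vartheta/p}$ with $p\ne0$. Concavity is not required.

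**Theorem 4.4 (Geometric convergence).** Under Assumptions 2.1 and 4.3, there are $q\in(0,1)$ and $C<\infty$, independent of $\lambda$, $\kappa$ and $g_0$, such that for all $k\ge1$,
$$\sup_{x,y}\big(V^\lambda-V^\lambda_{g_k}\big)(x,y)\le\frac{\bar c}{\rho}\,q^{k-1},\qquad \sup_x\Big|\log\frac{g_\lambda(x)}{g_k(x)}\Big|\le C\,\frac{\bar c}{\lambda}\,q^{k/2}.$$
The first bound also holds for $V(x)-J_{\rho\kappa}(x;\hat\tau_k)$.

We next compare the two improvement steps in the setting of [9]. There $dX_t=\mu X_t\,dt+\sigma X_t\,dW_t$ on $(0,\infty)$, with $\sigma>0$ and $\rho>\mu$. The profit is $C^2$, nondecreasing and concave, with $\pi(0+)=0$, and $x\pi'(x)$ is strictly increasing. Let $-\alpha$ be the negative root of $\frac12\sigma^2r(r-1)+\mu r-\rho=0$.

**Theorem 4.5 (The one-factor model).** In this setting the following hold.

(i) For every nondecreasing boundary $g_0$, Algorithm 1 gives $g_k=g_\lambda$ for all $k\ge2$.

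(ii) Let $\hat g_k$ be the iterates of [9, Algorithm 1], under the hypotheses of [9, Theorem 4.7]. For $y\in(y^\lambda,1)$, put $d_k:=\log\big(g_\lambda^{-1}(y)/\hat g_k^{-1}(y)\big)$. Then
$$0\le d_{k+1}\le d_k-\frac1\alpha\log\big(1+\alpha(1-e^{-d_k})\big)\le\frac{1+\alpha}{2}\,d_k^2 .$$

No geometric bound holds uniformly over the models of Theorem 4.2.

**Proposition 4.6 (A lower bound).** Fix $\rho,\kappa,\lambda>0$ and $k\ge1$. There are a Markov chain with $2k$ states, a profit $\pi$ and a state $x$ for which Algorithm 1, started from $g_0\equiv1$, satisfies
$$V^\lambda(x,1)-V^\lambda_{g_k}(x,1)\ge\frac{\kappa}{4k^2}.$$

These three results are proved in Sections 5.5–5.7.

### 4.2. Model-free implementation

One trajectory from $x$, together with its accumulated profit, yields a sample of the integrals defining $N_\gamma(x,a)$ and $D_\gamma(x,a)$ for all levels $a$ at once. The update needs neither the coefficients of $X$ nor derivatives of an estimated function.

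Suppose that at step $k$ we have estimates satisfying, for all $x$ and all $a\in\mathbb L$ with $a<\gamma_k(x)$,
$$|\widehat N_k-N_{\gamma_k}|(x,a)\le\delta,\qquad|\widehat D_k-D_{\gamma_k}|(x,a)\le\delta/\bar c. \tag{4.4}$$
We then use the cautious update
$$\gamma_{k+1}(x):=\bar c\wedge\sup_{a\in\mathbb L,\ a<\gamma_k(x)}\frac{(\widehat N_k(x,a)-\delta)^+}{\widehat D_k(x,a)+\delta/\bar c}. \tag{4.5}$$

**Theorem 4.7 (Stability).** Let $g_0$ be lower semicontinuous. Assume (4.4), and assume that $\widehat N_k(\cdot,a)$ and $\widehat D_k(\cdot,a)$ are continuous on $\{\gamma_k>a\}$. Then (4.5) defines boundaries $g_k=\ell^{-1}\circ\gamma_k$, and for $k\ge1$,
$$V^\lambda-V^\lambda_{g_k}\le\min_{1\le j\le k}\Big(\frac{K_\lambda}{j}+4\delta j\Big).$$
Under Assumption 4.3 we also have
$$V^\lambda-V^\lambda_{g_k}\le\frac{\bar c}{\rho}\,q^{k-1}+\frac{4\delta}{1-q}.$$

The proof is in Section 5.8. The theorem is conditional on (4.4): we do not estimate how many trajectories this accuracy requires.

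## 5. Detailed proofs

### 5.1. Proof of Proposition 2.2

For $Y\in[0,1]$ we have
$$(\pi-\rho\kappa)Y-\lambda Y\log Y=\int_0^Y(\pi-\ell(z))\,dz.$$
Given $\xi\in\mathcal A(y)$, let $s(z):=\inf\{t:Y_t\le z\}$. This is a stopping time, and $\{Y_t>z\}=\{t<s(z)\}$. Since $H(x)<\infty$ and $\ell$ is integrable on $(0,1)$, Fubini's theorem gives
$$J^\lambda(x,y;\xi)=\int_0^yJ_{\ell(z)}(x;s(z))\,dz\le\int_0^yw(x,\ell(z))\,dz .$$
For $\xi^g$, the set $\{z\in(0,y):t<\tau_\gamma(\ell(z))\}$ is an interval with endpoints $0$ and $Y_t^g$. The same identity therefore holds with $\tau_\gamma(\ell(z))$ in place of $s(z)$. ∎

### 5.2. Two auxiliary lemmas

The first lemma concerns a family of exit rules. It says that continuing as long as one of them is profitable is at least as good as using the best of them.

**Lemma 5.1.** Fix $c\in\mathbb R$, $\eta\ge0$ and countably many finely open sets $A_j$. Put $v_j:=J_c(\cdot\,;\tau_{A_j})$ and $u:=\sup_jv_j^+$. If $U$ is finely open and $\{u>\eta\}\subset U\subset\{u>0\}$, then
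$$J_c(\cdot\,;\tau_U)\ge u-\eta .$$

*Proof.* The claim is trivial outside $U$, so fix $x\in U$. By (F2), the sets $B_j:=\{v_j>0\}\subset A_j$ are finely open, and they cover $U$. For stopping times $s\le\tau_U$, define
$$\Psi(s):=J_c(x;s)+\eta\,\mathbb P_x(s=\tau_U).$$

*Step 1: Extending a stopping time.* Given $s\le\tau_U$ and $j$, let $F:=\{s<\tau_U,\ X_s\in B_j\}$. Put $s^j:=s+\tau_{B_j\cap U}\circ\theta_s$ on $F$, and $s^j:=s$ elsewhere. Then $s^j$ is a stopping time, and $s<s^j\le\tau_U$ almost surely on $F$.

By (F1), $X_{s^j}\notin B_j\cap U$ on $F\cap\{s^j<\infty\}$. If $X_{s^j}\in U$, it follows that $v_j(X_{s^j})\le0$. Otherwise $s^j=\tau_U$ and $v_j(X_{s^j})\le\eta$. Since $B_j\cap U\subset A_j$, the strong Markov property and (2.1) give
$$J_c(x;s^j)-J_c(x;s)=\mathbb E_x\Big[\mathbf 1_F\big(e^{-\rho s}v_j(X_s)-e^{-\rho s^j}v_j(X_{s^j})\big)\Big].$$
Also, $\mathbb P_x(s^j=\tau_U)=\mathbb P_x(s=\tau_U)+\mathbb P_x(F,\ s^j=\tau_U)$. Hence
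$$\Psi(s^j)\ge\Psi(s)+\mathbb E_x\big[\mathbf 1_Fe^{-\rho s}v_j(X_s)\big]\ge\Psi(s). \tag{5.1}$$

*Step 2: Exhaustion.* Fix $i$ with $v_i(x)>0$, and let $\mathcal S:=\{s\le\tau_U:\Psi(s)\ge v_i(x)\}$. By (5.1) with $s=0$ and $j=i$, this class is nonempty. It is closed under increasing limits $s_m\uparrow s$, by dominated convergence and the inclusion $\{s_m=\tau_U\}\subset\{s=\tau_U\}$.

Choose an increasing sequence $(s_m)$ in $\mathcal S$ with
$$D(x;s_{m+1})\ge\sup\{D(x;s'):s'\in\mathcal S,\ s'\ge s_m\}-1/m,$$
and let $s\in\mathcal S$ be its limit. Any $s'\in\mathcal S$ with $s'\ge s$ has $D(x;s')=D(x;s)$, so $s'=s$ almost surely. Applying this to $s'=s^j$ shows that $\mathbb P_x(s<\tau_U,\ X_s\in B_j)=0$ for every $j$. Since the sets $B_j$ cover $U$, we get $s=\tau_U$ almost surely.

Thus $J_c(x;\tau_U)+\eta\ge v_i(x)$. Taking the supremum over $i$ completes the proof. ∎

To treat exact and inexact updates together, let $T_\eta$ be defined by (4.1) with $(N_\gamma-\eta)^+$ in place of $N_\gamma$. An *$\eta$-iteration* is a sequence of indices of boundaries such that
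$$T_\eta\gamma_k\le\gamma_{k+1}\le T\gamma_k\qquad\text{for all }k\ge0 .$$
Along such a sequence we abbreviate the subscript $\gamma_k$ to $k$, and we set
$$e_k(x,c):=w(x,c)-w_k(x,c)\ge0 .$$
Note that $0\le\gamma_k\le G\wedge\bar c$ for $k\ge1$.

The function $w(x,\cdot)$ is a supremum of affine functions with slopes in $[-1/\rho,0]$. Let $\Delta(x,c)$ be minus its left derivative. Then $\Delta(x,\cdot)$ is nonincreasing with values in $[0,1/\rho]$, and
$$w(x,c)\le w(x,a)-(c-a)\Delta(x,c)\qquad\text{for }a\le c. \tag{5.2}$$

**Lemma 5.2.** If $\gamma$ is the index of a boundary, so is $T\gamma$. Along any $\eta$-iteration and for $k\ge1$, we have $e_k(x,c)=0$ for $c<0$. For $0\le c<\bar c$,
$$w_k(x,c)\ge\sup_{a\in\mathbb L}\big(N_{k-1}(x,a)-cD_{k-1}(x,a)\big)^+-\eta, \tag{5.3}$$
$$e_{k+1}(x,c)\le e_k(x,a)+(c-a)\big(D_k(x,a)-\Delta(x,c)\big)+\eta\qquad\text{for }a\in\mathbb L\cap[0,c], \tag{5.4}$$
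$$e_k(x,c)\le\frac{c}{\rho j}+j\eta\qquad\text{for }1\le j\le k. \tag{5.5}$$

*Proof.* *Step 1: One update.* Fix $0\le c<\bar c$, and let $u:=\sup_{a\in\mathbb L}(N_\gamma(\cdot,a)-cD_\gamma(\cdot,a))^+$. Then
$$\{T\gamma>c\}=\{u>0\},\qquad\{T_\eta\gamma>c\}=\{u>\eta\}.$$
The first set is finely open by (F2). The remaining superlevel sets of $T\gamma$ are $E$ and $\emptyset$, so $T\gamma$ is the index of a boundary.

Lemma 5.1, applied to the sets $\{\gamma_{k-1}>a\}$ and to $U=\{\gamma_k>c\}$, gives (5.3). In particular,
$$w_{k+1}(x,c)\ge w_k(x,a)-(c-a)D_k(x,a)-\eta,$$
and (5.4) follows from (5.2). For $c<0$ we have $\tau_k(c)=\infty$, which is optimal because $\pi\ge0$.

*Step 2: A bound on the discounted time.* We claim that
$$D_k(x,c)\le\Delta(x,c)\qquad\text{for }k\ge1,\ 0\le c<\bar c. \tag{5.6}$$
Let $U:=\{T\gamma_{k-1}>c\}$, so that $\tau_k(c)\le\tau_U$. Lemma 5.1 with $\eta=0$ gives $J_c(\cdot\,;\tau_U)\ge0$. For every stopping time $\tau$, it follows that
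$$J_c(x;\tau\vee\tau_U)=J_c(x;\tau)+\mathbb E_x\big[\mathbf 1_{\{\tau<\tau_U\}}e^{-\rho\tau}J_c(X_\tau;\tau_U)\big]\ge J_c(x;\tau).$$
Hence, for $h>0$,
$$w(x,c-h)\ge J_{c-h}(x;\tau\vee\tau_U)\ge J_c(x;\tau)+hD_k(x,c).$$
Taking the supremum over $\tau$ and letting $h\downarrow0$ proves (5.6).

*Step 3: Raising the level.* A tail of an $\eta$-iteration is again an $\eta$-iteration, so it suffices to prove (5.5) for $j=k$. Choose levels $0=c_0\le c_1\le\dots\le c_k=c$ with $c_1,\dots,c_{k-1}\in\mathbb L$, and let $h$ be the largest gap between consecutive levels.

By (5.3) with $a=-\infty$, we have $w_1(x,c_1)\ge H(x)-c_1/\rho-\eta$. Since $w(x,0)=H(x)$, (5.2) gives
$$e_1(x,c_1)\le h\big(1/\rho-\Delta(x,c_1)\big)+\eta .$$
For $1\le i<k$, (5.4) and (5.6) give
$$e_{i+1}(x,c_{i+1})\le e_i(x,c_i)+h\big(\Delta(x,c_i)-\Delta(x,c_{i+1})\big)+\eta .$$
These inequalities telescope to $e_k(x,c)\le h/\rho+k\eta$. Since $h$ can be taken arbitrarily close to $c/k$, this proves (5.5). ∎

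### 5.3. Proof of Theorem 3.1

For $c<0$ we have $\{G>c\}=E$, and never stopping is optimal. For $0\le c<\bar c$, run Algorithm 1 from $g_0\equiv1$. By (5.5),
$$w(\cdot,c)=\sup_{k\ge1}w_k(\cdot,c)^+ .$$
Thus $\{G>c\}=\bigcup_k\{w_k(\cdot,c)>0\}$ is finely open. Lemma 5.1, with $\eta=0$ and the sets $\{\gamma_k>c\}$, shows that $\tau^*(c)$ is optimal. Neither $w$ nor $G$ depends on $\lambda$, and $\bar c\to\infty$ as $\lambda\to\infty$. The conclusion therefore holds for every real $c$.

It follows that $g_\lambda$ is a boundary with index $G\wedge\bar c$, and that $w_{G\wedge\bar c}(x,c)=w(x,c)$ for $c<\bar c$. Both inequalities in Proposition 2.2 are then equalities. ∎

We record a consequence. Along any $\eta$-iteration,
$$V^\lambda(x,y)-V^\lambda_{g_k}(x,y)=\int_0^ye_k(x,\ell(z))\,dz. \tag{5.7}$$

### 5.4. Proofs of Theorems 4.1 and 4.2

*Improvement.* By Lemma 5.2, $\widetilde g$ is a boundary and $w_{T\gamma}(x,c)\ge w_\gamma(x,c)$ for every rational $c<\bar c$. For fixed $x$, the functions $N_\gamma(x,\cdot)$ and $D_\gamma(x,\cdot)$ are monotone, and the same holds for $T\gamma$. Both sides of the inequality are therefore continuous in $c$ outside a countable set. Hence it holds for almost every $c<\bar c$, and Proposition 2.2 gives Theorem 4.1.

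*Values.* We have
$$\int_0^1\ell(z)^+\,dz=\lambda\int_{y^\lambda}^1\log(z/y^\lambda)\,dz=\rho\kappa+\lambda y^\lambda=\rho K_\lambda .$$
Thus (4.2) follows from (5.7) and Lemma 5.2 with $\eta=0$. Since $\ell(e^{-1})=\rho\kappa$, we have $\hat\tau_k=\tau_k(\rho\kappa)$. So (4.3) is (5.5) at $c=\rho\kappa$.

*Boundaries.* Let $k\ge1$, and let $a$ be rational with $0\le a<\gamma_k(x)$. By (5.3), $w_k(x,a)\ge0$, and therefore $\gamma_{k+1}(x)\ge a$. As also $\gamma_{k+1}\ge0$, we obtain $\gamma_k\le\gamma_{k+1}\le G\wedge\bar c$.

Suppose that $\lim_k\gamma_k(x)<c<G(x)\wedge\bar c$ for some $c$. Then $w_k(x,c)=0$ for all $k\ge1$, while $w(x,c)>0$. This contradicts (5.5). Hence $\gamma_k\uparrow G\wedge\bar c$, that is, $g_k\uparrow g_\lambda$. ∎

### 5.5. Proof of Theorem 4.4

Assumption 4.3 is used only through the following estimate.

**Lemma 5.3.** Under Assumptions 2.1 and 4.3, we have $0<G<\infty$. There are constants $0<A_1\le A_2$, independent of $\kappa$ and $\lambda$, such that
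$$A_1\frac{(G(x)-c)^2}{G(x)}\le w(x,c)\le A_2\frac{(G(x)-c)^2}{G(x)}\qquad\text{for }0\le c\le G(x). \tag{5.8}$$

*Proof.* In the coordinates $\sigma^{-1}\log x$, we may assume that $E=\mathbb R^n$, $X_t=x+bt+W_t$ and $\pi=e^\varphi$. There are $M\ge1$, $m>0$ and a unit vector $\nu$ with
$$|\nabla\varphi|\le M,\qquad\|\nabla^2\varphi\|\le M,\qquad\nu\cdot\nabla\varphi\ge m .$$
Using the same Brownian stopping time at two starting points, we find, for $|x'-x|\le r$ and $t\ge0$,
$$w(x',c)\le e^{Mr}w(x,ce^{-Mr}),\qquad G(x-t\nu)\le e^{-mt}G(x). \tag{5.9}$$
By Theorem 3.1 and (2.1), every stopping time $S$ satisfies
$$w(x,c)\ge J_c(x;S)+\mathbb E_x\big[e^{-\rho S}w(X_S,c)\big],\quad\text{with equality if }S\le\tau^*(c). \tag{5.10}$$
By (F1), $w(X_{\tau^*(c)},c)=0$ on $\{\tau^*(c)<\infty\}$. Below, $C$ denotes constants that depend only on $n,b,\rho,M,m$.

*Step 1: A criterion for stopping.* Put $\beta:=n+2|b|$, and let $0<r\le1$ and $\zeta>0$. Suppose that $\pi\le c-\zeta$ on the closed ball of radius $r$ about $x$, and that $w(\cdot,c)\le\zeta r^2/\beta$ on its boundary. We claim that $w(x,c)=0$.

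Let $S$ be the minimum of $\tau^*(c)$ and the exit time from the open ball. Then
$$w(X_S,c)\le\frac\zeta\beta|X_S-x|^2,\qquad J_c(x;S)\le-\zeta D(x;S).$$
Itô's formula gives $\mathbb E_x[e^{-\rho S}|X_S-x|^2]\le\beta D(x;S)$. The equality in (5.10) now yields $w(x,c)\le0$, which proves the claim.

For large $c$ the criterion applies with $r=1$ and $\zeta=c/2$, because $w(\cdot,c)\le H\le e^MH(x)$ on the ball. Hence $G(x)<\infty$. Also $G\ge\rho H>0$.

*Step 2: A gap between $G$ and $\pi$.* Let $p:=\nabla\varphi(x)$, so that $|p|\ge m$. For $0<r\le1$, let $\tau=r^2$ if $p\cdot W_{r^2}\le0$, and $\tau=2r^2$ otherwise. We have
$$\frac{\pi(X_t)}{\pi(x)}-1\ge\varphi(X_t)-\varphi(x)\ge p\cdot W_t-M|b|t-\frac M2|bt+W_t|^2$$
and
$$\mathbb E\int_0^\tau p\cdot W_t\,dt=r^2\,\mathbb E(p\cdot W_{r^2})^+\ge\frac{mr^3}{3}.$$
The other terms and the discount factor contribute at most $Cr^4$. Therefore
$$J_{\pi(x)}(x;\tau)\ge\pi(x)\big(mr^3/3-Cr^4\big),\qquad D(x;\tau)\le2r^2 .$$
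Fixing $r$ small, we obtain $\delta_0\in(0,1/3)$ such that $\pi\le(1-3\delta_0)G$ everywhere. Choose $r_0\in(0,1/M]$ with $e^{Mr_0}(1-3\delta_0)\le1-2\delta_0$.

*Step 3: The lower bound.* Write $G=G(x)$. Let $0<r\le r_0$ and $(1-\delta_0)G<c'<G$. On the closed ball of radius $r$ about $x$ we have $\pi\le c'-\delta_0G$, and yet $w(x,c')>0$. By Step 1, there is a point $x'$ with $|x'-x|=r$ and $w(x',c')>\delta_0Gr^2/\beta$. Using (5.9) and letting $c'\uparrow G$, we get
$$w(x,Ge^{-Mr})\ge\frac{\delta_0Gr^2}{e\beta}.$$
Given $0\le c<G$, take $r=r_0(G-c)/G$. Then $Ge^{-Mr}\ge G(1-Mr)\ge c$. Since $w(x,\cdot)$ is nonincreasing, the lower bound holds with $A_1=\delta_0r_0^2/(e\beta)$.

*Step 4: The upper bound.* If $c\le G/2$, then
$$w(x,c)\le H(x)\le\frac G\rho\le\frac4\rho\,\frac{(G-c)^2}{G}.$$
If $G/2<c<G$, put $s:=1-c/G$, $t:=s^2$ and $x_0:=x-(2s/m)\nu$. By (5.9), $G(x_0)\le e^{-2s}G\le c$, so $w(x_0,c)=0$. Applying (5.10) at $x_0$ with $S=2t$ gives
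$$\mathbb E_{x_0}w(X_{2t},c)\le2e^{\rho}tG .$$

The density of $X_t$ under $\mathbb P_x$ is at most $2^{n/2}e^{|d|^2/(2t)}$ times the density of $X_{2t}$ under $\mathbb P_{x_0}$, where $d$ is the difference of the two means. Since $|d|\le(2/m+|b|)\sqrt t$, we obtain $\mathbb E_xw(X_t,c)\le CtG$. The equality in (5.10) with $S=t\wedge\tau^*(c)$ now gives
$$w(x,c)\le\mathbb E_x\int_0^t\pi(X_u)\,du+\mathbb E_xw(X_t,c)\le Ct\big(\pi(x)+G\big)\le2C\,\frac{(G-c)^2}{G}.$$
At $c=G$ all terms in (5.8) vanish. ∎

We now turn (5.8) into a contraction. Set
$$\Lambda:=\max\{4A_2,\,2/\rho\},\qquad B:=A_1^{-1/2}+A_1^{-1}\sqrt{2/\rho},\qquad q:=1-\frac1{4\Lambda B^2}.$$
Since $\Lambda B^2\ge4$, we have $15/16\le q<1$.

**Lemma 5.4.** Assume (5.8). Along any $\eta$-iteration, the errors $\varepsilon_k:=\sup\{e_k(x,c):x\in E,\ c<\bar c\}$ satisfy
$$\varepsilon_k\le\frac{\bar c}{\rho}\,q^{k-1}+\frac{\eta}{1-q}\qquad\text{for }k\ge1. \tag{5.11}$$

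*Proof.* By (5.5), $\varepsilon_k\le\bar c/\rho+\eta$ for all $k\ge1$. It therefore suffices to show that $\varepsilon_{k+1}\le q\varepsilon_k+\eta$.

*Step 1: Dependence on the level.* Write $D^*(x,c):=D(x;\tau^*(c))$. Using $\tau^*(c)$ at another level $c'$ gives
$$w(x,c')\ge w(x,c)+(c-c')D^*(x,c).$$
In particular, $D^*\le\Delta$. If $G(x)/2\le c<G(x)$, take $c'=2c-G(x)$ and apply (5.8). If $c<G(x)/2$, use $D^*\le1/\rho$. If $c\ge G(x)$, then $D^*(x,c)=0$. In all cases,
$$D^*(x,c)\le\Lambda\big(1-c/G(x)\big)^+\qquad\text{for }c\ge0 .$$
Since $G(X_{\tau^*(c)})\le c$, it follows that for $0\le a<c$,
$$D^*(x,a)-D^*(x,c)=\mathbb E_x\big[e^{-\rho\tau^*(c)}D^*(X_{\tau^*(c)},a)\big]\le\Lambda\,\frac{c-a}{c}. \tag{5.12}$$

*Step 2: States where the policy stops too early.* Suppose that $\gamma_k(x')\le a<G(x')\wedge\bar c$. Then $w(x',a)=e_k(x',a)\le\varepsilon_k$. With $d:=G(x')-a$, (5.8) gives $A_1d^2\le\varepsilon_k(a+d)$. Hence
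$$G(x')-a\le\sqrt{\varepsilon_ka/A_1}+\varepsilon_k/A_1. \tag{5.13}$$

*Step 3: Contraction.* Fix $\varepsilon>\varepsilon_k$ and $c\in[0,\bar c)$. If $\varepsilon\ge2c/\rho$, then (5.5) gives $e_{k+1}(x,c)\le\varepsilon/2+\eta\le q\varepsilon+\eta$.

Suppose now that $\varepsilon<2c/\rho$, and let $a\in[0,c)$ be rational. The right side of (5.13) is then at most $B\sqrt{\varepsilon c}$. By the definition of $G$, we have $w(x',a)\le(G(x')-a)^+D^*(x',a)$. Consequently,
$$w(x',a)\le B\sqrt{\varepsilon c}\;D^*(x',a)\qquad\text{whenever }\gamma_k(x')\le a .$$
By (F1), this applies at $x'=X_{\tau_k(a)}$. Since $\tau_k(a)\le\tau^*(a)$, (2.1) gives
$$e_k(x,a)=\mathbb E_x\big[e^{-\rho\tau_k(a)}w(X_{\tau_k(a)},a)\big]\le B\sqrt{\varepsilon c}\,\big(D^*(x,a)-D_k(x,a)\big).$$
Insert this estimate, (5.12) and $D^*\le\Delta$ into (5.4). With $h:=c-a$, we obtain
$$e_{k+1}(x,c)\le\Big(1-\frac{h}{B\sqrt{\varepsilon c}}\Big)e_k(x,a)+\frac{\Lambda h^2}{c}+\eta .$$

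Let $h_*:=\sqrt{\varepsilon c}/(2\Lambda B)$. Then $0<h_*\le c/4$, and at $h=h_*$ the factor in parentheses equals $1-1/(2\Lambda B^2)>0$. Letting $a\to c-h_*$ through rationals and using $e_k(x,a)\le\varepsilon$, we find
$$e_{k+1}(x,c)\le\Big(1-\frac1{2\Lambda B^2}\Big)\varepsilon+\frac{\varepsilon}{4\Lambda B^2}+\eta=q\varepsilon+\eta .$$
It remains to take the supremum over $x$ and $c$, and to let $\varepsilon\downarrow\varepsilon_k$. ∎

To prove Theorem 4.4, take $\eta=0$. The bounds on values follow from (5.7), (5.11) and $\hat\tau_k=\tau_k(\rho\kappa)$. For the boundaries, note that
$$\lambda\log(g_\lambda/g_k)=G\wedge\bar c-\gamma_k\ge0 .$$
Where this is positive, (5.13) with $a=\gamma_k(x)$ and (5.11) bound it by $C\bar c\,q^{k/2}$, with $C$ depending only on $A_1$, $\rho$ and $q$. ∎

### 5.6. Proof of Theorem 4.5

Concavity of $\pi$ and $\rho>\mu$ imply Assumption 2.1, and $H$ is concave and nondecreasing. Since $0\le x\pi'(x)\le\pi(x)$, we may differentiate under the expectation. Thus
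$$P(x):=\frac{xH'(x)}{\alpha}=\frac1\alpha\,\mathbb E_x\int_0^\infty e^{-\rho t}X_t\pi'(X_t)\,dt$$
is positive, continuous and strictly increasing. So is $\Gamma:=\rho(H+P)$.

*Proof of (i).* For $0\le b<x$, the exit time $\tau$ from $(b,\infty)$ satisfies $\mathbb E_xe^{-\rho\tau}=(b/x)^\alpha$. Therefore
$$R(x,b):=\frac{N(x;\tau)}{D(x;\tau)}=\rho\,\frac{x^\alpha H(x)-b^\alpha H(b)}{x^\alpha-b^\alpha}=\frac{1}{x^\alpha-b^\alpha}\int_b^x\Gamma(s)\,d(s^\alpha).$$
Set $R(x,x):=\Gamma(x)$. As an average of $\Gamma$, the function $R$ is continuous, strictly increasing in $x$, nondecreasing in $b$, and at most $\Gamma(x)$.

If $\gamma$ is a nondecreasing index, each set $\{\gamma>a\}$ has the form $(b_a,\infty)$, because a half-line $[b,\infty)$ with $b>0$ is not finely open. Hence
$$T\gamma(x)=\bar c\wedge R(x,b_\gamma(x)),\qquad b_\gamma(x):=\sup\{b_a:a\in\mathbb L,\ b_a<x\}.$$
The function $b_\gamma$ is nondecreasing. It follows that $\gamma_1$ is the minimum of $\bar c$ and a strictly increasing function, and that $\gamma_1\le\Gamma$.

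Suppose that $\gamma_1(x)<\bar c$. For every $0<b<x$ there is a rational $a\in(\gamma_1(b),\gamma_1(x))$, and the corresponding threshold of $\gamma_1$ lies in $[b,x)$. So $b_{\gamma_1}(x)=x$ and $\gamma_2(x)=\bar c\wedge\Gamma(x)$. If $\gamma_1(x)=\bar c$, the same identity follows from $\gamma_1\le\gamma_2\le\bar c$ and $\gamma_1\le\Gamma$.

Applying this to the tails of the sequence gives $\gamma_k=\bar c\wedge\Gamma$ for all $k\ge2$. By Theorem 4.2, this is the index of $g_\lambda$, in agreement with [9, Theorem 3.1].

*Proof of (ii).* Write $b_k=\hat g_k^{-1}(y)$, $b^*=g_\lambda^{-1}(y)$ and $K=\ell(y)/\rho$, so that $K=H(b^*)+P(b^*)$. The initialization in [9] ensures that $0<b_0\le b^*$. The equation satisfied by the update [9, Section 5.5, Step 3] reads
$$b_{k+1}^\alpha P(b_{k+1})=b_k^\alpha\big(K-H(b_k)\big). \tag{5.14}$$

The function $b\mapsto b^\alpha(K-H(b))$ has derivative $\alpha b^{\alpha-1}(K-H(b)-P(b))$. On $(0,b^*]$ it is therefore increasing and lies between $b^\alpha P(b)$ and $(b^*)^\alpha P(b^*)$. By induction, $b_k\le b_{k+1}\le b^*$.

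Concavity of $H$ gives
$$K-H(b_k)\ge P(b^*)+H'(b^*)(b^*-b_k)=P(b^*)\big(1+\alpha(1-e^{-d_k})\big).$$
Since $P(b_{k+1})\le P(b^*)$, (5.14) yields $d_{k+1}\le f(d_k)$, where
$$f(d):=d-\frac1\alpha\log\big(1+\alpha(1-e^{-d})\big).$$
Finally, $f(0)=0$ and
$$f'(d)=\frac{(1+\alpha)(1-e^{-d})}{1+\alpha(1-e^{-d})}\le(1+\alpha)d,$$
so $f(d)\le(1+\alpha)d^2/2$. ∎

### 5.7. Proof of Proposition 4.6

Put $h:=\rho\kappa/k$, let $\Theta$ be large, and set $p:=\Theta/(\rho+\Theta)$. The states are $x_j$ and $s_j$, for $0\le j<k$. Each $s_j$ is absorbing. The chain leaves $x_j$ at rate $\Theta$, moving to $s_j$ with probability $1/(j+1)$ and to $x_{j-1}$ otherwise. The profits are
$$\pi(s_j)=jh,\qquad\pi(x_0)=\frac{(\rho+\Theta)h}{2\rho},\qquad\pi(x_j)=0\quad\text{for }j\ge1 .$$
From $x_j$, the chain reaches $x_0$ with probability $1/(j+1)$. Without stopping, the expected discounted profit earned at $x_0$ is therefore
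$$r_j:=\frac{p^jh}{2\rho(j+1)}.$$

We have $\gamma_i(s_j)=jh$ for all $i\ge1$. We show by induction that
$$\gamma_{j+1}(x_j)\le\big(j+\tfrac12\big)h\qquad\text{for }0\le j<k .$$
For $j=0$, we have $\gamma_1(x_0)=\rho H(x_0)=h/2$. For $j\ge1$, consider a level $a<\gamma_j(x_j)$, and write $N=N_j(x_j,a)$ and $D=D_j(x_j,a)$.

- If $a\ge\gamma_j(x_{j-1})$, then only $x_j$ and $s_j$ are visited before stopping. Hence $N/D\le jh$.
- If $a<\gamma_j(x_{j-1})$, then $a<jh$ by the induction hypothesis, so the chain is never stopped at $s_j$. Hence $D\ge p/(\rho(j+1))$. Every accessible state other than $x_0$ has profit at most $jh$, so $N-jhD\le r_j$. Thus $N/D\le jh+h/2$.

This completes the induction. At $x=x_{k-1}$ we get $\gamma_k(x)<\rho\kappa$, and so $w_k(x,c)=0$ for $c\ge\rho\kappa$. On the other hand, stopping on absorption gives $w(x,c)\ge r_{k-1}-\bar ck/\Theta$ for $c\le\bar c$. By (5.7),
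$$V^\lambda(x,1)-V^\lambda_{g_k}(x,1)\ge(1-e^{-1})\Big(\frac{p^{k-1}\kappa}{2k^2}-\frac{\bar ck}{\Theta}\Big).$$
For large $\Theta$, the right side exceeds $\kappa/(4k^2)$. ∎

### 5.8. Proof of Theorem 4.7

By (4.4), each denominator in (4.5) is at least $D_k(x,a)>0$, and each numerator is at most $N_k(x,a)$. Hence $0\le\gamma_{k+1}\le T\gamma_k$. If $\gamma_k$ is lower semicontinuous, then each ratio is continuous on the open set $\{\gamma_k>a\}$. So $\gamma_{k+1}$ is lower semicontinuous, and by induction every $g_k$ is a boundary.

Suppose that $c:=\gamma_{k+1}(x)<\bar c$. For every $a\in\mathbb L$ with $a<\gamma_k(x)$,
$$N_k(x,a)-2\delta\le c\big(D_k(x,a)+2\delta/\bar c\big)\le cD_k(x,a)+2\delta .$$
Thus $T_{4\delta}\gamma_k(x)\le c$. The inequality $T_{4\delta}\gamma_k(x)\le\gamma_{k+1}(x)$ is trivial when $\gamma_{k+1}(x)=\bar c$. The sequence is therefore a $4\delta$-iteration, and the two bounds follow from (5.7), combined with (5.5) and (5.11) respectively. ∎

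## 6. Conclusion

With the ratio update (4.1), policy iteration on reflection boundaries converges for every Hunt process and every initial boundary, at an explicit rate that does not depend on the dimension. The convergence is geometric in multi-factor geometric Brownian models and takes two steps in the one-factor model of [9].

Two questions remain open. The worst-case error of Algorithm 1 lies between the orders $k^{-2}$ and $k^{-1}$, and we have not determined the exact exponent. A complete sample complexity bound would also require estimators that achieve (4.4).

## References

[1] P. Bank, *Optimal control under a dynamic fuel constraint*, SIAM J. Control Optim. 44 (2005).

[2] P. Bank and N. El Karoui, *A stochastic representation theorem with applications to optimization and obstacle problems*, Ann. Probab. 32 (2004).

[3] N. Barakitis, *Spectral analysis and preconditioned iterative solvers for large structured linear systems*, arXiv:2205.00339, Section 4.4.

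[4] A. Barreto et al., *Successor features for transfer in reinforcement learning*, Adv. Neural Inf. Process. Syst. 30 (2017).

[5] R. M. Blumenthal and R. K. Getoor, *Markov Processes and Potential Theory*, Academic Press, 1968.

[6] L. A. Caffarelli, *The obstacle problem revisited*, J. Fourier Anal. Appl. 4 (1998).

[7] D. Chee, N. Frikha and L. Li, *A monotone limit approach to entropy-regularized American options*, arXiv:2602.18062.

[8] M. Dai, Y. Sun, Z. Q. Xu and X. Y. Zhou, *Learning to optimally stop diffusion processes, with financial applications*, arXiv:2408.09242.

[9] J. Dianetti, G. Ferrari and R. Xu, *Reinforcement learning in real option models*, arXiv:2602.15643.

[10] J. Dianetti, G. Ferrari and R. Xu, *Exploratory optimal stopping: A singular control formulation*, arXiv:2408.09335, version of March 2026.

[11] W. Dinkelbach, *On nonlinear fractional programming*, Management Sci. 13 (1967).

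[12] Y. Dong, *Randomized optimal stopping problem in continuous time and reinforcement learning algorithm*, SIAM J. Control Optim. 62 (2024).

[13] N. El Karoui and I. Karatzas, *Dynamic allocation problems in continuous time*, Ann. Appl. Probab. 4 (1994).

[14] J. C. Gittins, *Bandit processes and dynamic allocation indices*, J. Roy. Statist. Soc. Ser. B 41 (1979).

[15] S. Kumar and K. Muthuraman, *A numerical method for solving singular stochastic control problems*, Oper. Res. 52 (2004).

[16] X. Luo and X. Yu, *Policy gradient algorithm for optimal singular control problems with unknown drift and cost*, arXiv:2612.40525.

[17] S. Schaible, *Fractional programming. II, On Dinkelbach's algorithm*, Management Sci. 22 (1976).

[18] I. M. Sonin, *A generalized Gittins index for a Markov chain and its recursive calculation*, Statist. Probab. Lett. 78 (2008).

[19] P. Varaiya, J. Walrand and C. Buyukkoc, *Extensions of the multiarmed bandit problem: The discounted case*, IEEE Trans. Automat. Control 30 (1985).

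[20] Z. Wang and Z. Zhou, *Increasing-cap policy iteration for multidimensional optimal stopping*, arXiv:2612.36162.
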